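\documentclass[a4paper,UKenglish]{lipics-v2021}
\hideLIPIcs
\nolinenumbers

\newcommand{\re}[1]{\xrightarrow{#1}}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\pre}{\sqsubseteq}
\DeclareMathOperator{\MP}{mp}
\DeclareMathOperator{\summ}{sum}

\title{A direct proof of positionality for strict limsup mean-payoff games}
\author{Claude}{}{}{}{}
\date{Autonomous unpublished manuscript}
\authorrunning{Claude}
\Copyright{Claude}

\begin{document}

\maketitle

\subparagraph*{Context}
On a finite graph, neither player of a mean-payoff game needs memory~\cite{EM79}.
On an infinite graph, the answer depends on how the objective is phrased.
Ohlmann~\cite{Note} showed that, with integer weights, Eve needs no memory on any graph when her goal is to make the $\limsup$ of the averages strictly negative, and that this fails with a $\liminf$ or a non-strict threshold.
He finds, by contradiction, a vertex from which the partial sums of all paths stay under a common line, and maps what is reachable from it to a monotone graph.
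Two general results on universal graphs~\cite[Lemma~4.5 and Theorem~3.2]{Ohl23} then finish the proof.
A second proof, by Ohlmann and Skrzypczak~\cite[Proposition~4.3]{OS26}, applies a theorem on countable unions to energy objectives; that theorem goes through history-deterministic automata and the same two results.
The statement can also be deduced from Sun's theorem on countably many diverging integer scores~\cite[Corollary~1.2]{Sun26}, using the scores $w \mapsto -mw-1$ for $m \geq 1$.

\subparagraph*{Result}
We give a short proof of Ohlmann's theorem from the definitions.
It applies to graphs of any cardinality and degree, and to real weights, for which~\cite[Remark~6]{Note} gives a sketch.
Instead of searching for one line that bounds all \emph{futures} of a vertex, we give each history of a winning strategy the first line, in a fixed list, that bounds its \emph{past}.
Such a line always exists, and the distance to it is an explicit potential.
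One ordinal rank accounts for the changes of line, and at each vertex Eve copies her move from a best history.
We use no universal graphs, no transfinite decomposition of the graph, and no theorem on energy games, unions or determinacy.

The ingredients have earlier sources.
Copying a history of least rank is the method of Emerson and Jutla~\cite{EJ91} and Klarlund~\cite{Kla94}; see also~\cite{GW06}, \cite[Theorem~3.2]{Ohl23} and~\cite[Lemma~A.1]{Sun26}.
Ranks similar to ours appear for total payoff in~\cite{COV24}.
Tracking the first closed condition not yet violated is a standard way to read a $\Sigma^0_2$ set (see the proof of~\cite[Lemma~3.2]{Sun26}), and~\cite[Lemma~3.3]{OS26} also labels the nodes of a tree according to their past.
The inequality $mw \leq t-t'-1$, its summation along a path, and the factor $2$ that absorbs rounding all come from~\cite{Note}.
Our contribution is the explicit labelling below, which lets these ideas prove the theorem in a single pass.

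\subparagraph*{Mean-payoff games}
A \emph{game graph} consists of a set $V$ of vertices, each owned by Eve or by Adam, and a set of edges $v \re w v'$ with weights $w \in \R$, such that every vertex has an outgoing edge.
For a finite path $h$, we write $|h|$ for its number of edges and $\summ(h)$ for its total weight; each vertex is a path of length $0$.
We write $g \pre h$ if $g$ is a prefix of $h$, possibly $h$ itself.
An infinite path with weights $w_0w_1\dots$ is \emph{winning} if
\[
    \MP(w_0w_1\dots) = \limsup_n \frac 1 n \sum_{i=0}^{n-1} w_i < 0.
\]
A \emph{strategy} assigns to each finite path ending in a vertex of Eve an edge leaving that vertex.
It is \emph{positional} if this edge depends only on the vertex, and it \emph{wins from} $v$ if all infinite paths from $v$ consistent with it are winning.
We work in ZFC.

\begin{theorem}\label{thm:main}
In every game graph, with the objective $\MP<0$, Eve has one positional strategy that wins from all vertices from which she has a winning strategy.
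\end{theorem}

\subparagraph*{A well-founded labelling of histories}
Let $X$ be the set of vertices from which Eve has a winning strategy, and choose such a strategy for each of them.
As a path records its first vertex, these combine into one strategy $\sigma$ that wins from all of $X$.
A \emph{history} is a finite path that starts in $X$ and is consistent with $\sigma$.

The \emph{level} $m(h)$ of a history $h$ is the least integer $m \geq 1$ such that
\begin{equation}\label{eq:line}
    \summ(g) \leq m - \frac{2|g|}{m} \qquad \text{for all } g \pre h.
\end{equation}
It exists because $h$ has finitely many prefixes.
Extending $h$ only adds constraints, so it cannot lower the level.

\begin{lemma}\label{lem:wf}
There is no infinite chain of histories $h_0 \pre h_1 \pre \dots$ with $m(h_0)<m(h_1)<\dots$.
\end{lemma}

\begin{proof}
The $h_i$ would be prefixes of one infinite path from $X$ consistent with $\sigma$.
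This path is winning, so for some $\varepsilon>0$, all but finitely many of its prefixes $g$ satisfy $\summ(g) \leq -\varepsilon|g|$.
Hence for some $C \geq 1$, all of them satisfy $\summ(g) \leq C-\varepsilon|g|$.
Any integer $m \geq \max(C,2/\varepsilon)$ then satisfies~\eqref{eq:line} for every $h_i$, so the levels are bounded, a contradiction.
\end{proof}

By Lemma~\ref{lem:wf}, we may define an ordinal $r(h)$, the \emph{rank} of $h$, by well-founded recursion:
\[
    r(h) = \sup\{\, r(g)+1 \mid g \text{ is a history, } h \pre g \text{ and } m(g)>m(h) \,\},
\]
where $\sup \emptyset = 0$.
The \emph{slack} of $h$ is
\[
    t(h) = \big\lfloor\, m(h)^2 - m(h)\summ(h) - 2|h| \,\big\rfloor,
\]
which lies in $\N$ by~\eqref{eq:line} with $g=h$.
We give $h$ the \emph{label} $(r(h),m(h),t(h))$.
Triples and pairs are compared lexicographically from the left, so they are well-ordered.

\begin{lemma}\label{lem:step}
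Suppose that a history $h'$ extends $h$ by one edge, of weight $w$.
Then $r(h')<r(h)$, or
\[
    r(h') \leq r(h), \qquad m(h')=m(h) \qquad \text{and} \qquad t(h') \leq t(h) - m(h)\,w - 1.
\]
\end{lemma}

\begin{proof}
If $m(h')>m(h)$, then $r(h')<r(h)$ by definition of the rank.
Otherwise $m(h')=m(h)$.
Every $g$ in the supremum defining $r(h')$ then occurs in the one defining $r(h)$, so $r(h') \leq r(h)$.
From $h$ to $h'$, the expression inside the floor changes by exactly $-m(h)w-2$.
Its value at $h$ is less than $t(h)+1$, which gives the last inequality.
\end{proof}

\subparagraph*{Proof of positionality}
Let $Y \supseteq X$ be the set of last vertices of histories.
For each $v \in Y$, choose a history $h_v$ with least label among those ending in $v$, and call this label $(r_v,m_v,t_v)$.
Define a positional strategy by
\[
    \tau(v) = \sigma(h_v)
\]
on Eve's vertices in $Y$, and arbitrarily on her other vertices.

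\begin{proof}[Proof of Theorem~\ref{thm:main}]
We show that $\tau$ wins from every vertex of $Y$, beginning with a single move.

\begin{claim}\label{cl:edge}
Let $v \in Y$, and let $v \re w v'$ be the edge $\tau(v)$ if Eve owns $v$, or any edge leaving $v$ if Adam does.
Then $v' \in Y$, and
\begin{equation}\label{eq:edge}
    (r_{v'},m_{v'}) < (r_v,m_v)
    \quad \text{or} \quad
    \big[\, (r_{v'},m_{v'}) = (r_v,m_v) \text{ and } m_v w \leq t_v - t_{v'} - 1 \,\big].
\end{equation}
\end{claim}

\begin{claimproof}
Appending the edge to $h_v$ gives a history $h'$ ending in $v'$, so $v' \in Y$.
The choice of $h_{v'}$ and Lemma~\ref{lem:step} give, in this order,
\[
    (r_{v'},m_{v'}) \leq (r(h'),m(h')) \leq (r_v,m_v).
\]
If either inequality is strict, we are done.
If both are equalities, the same two facts give $t_{v'} \leq t(h') \leq t_v - m_v w - 1$.
\end{claimproof}

Let $v_0 \re{w_0} v_1 \re{w_1} \dots$ start in $Y$ and be consistent with $\tau$.
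By Claim~\ref{cl:edge}, it stays in $Y$ and the pairs $(r_{v_i},m_{v_i})$ never increase.
They therefore take a fixed value $(r,m)$ from some index $k$ on.
Adding up the inequalities in the second case of~\eqref{eq:edge}, we obtain for all $n \geq k$
\[
    m \sum_{i=k}^{n-1} w_i \;\leq\; t_{v_k} - t_{v_n} - (n-k) \;\leq\; t_{v_k} - (n-k).
\]
Dividing by $mn$ and letting $n \to \infty$ gives $\MP(w_0w_1\dots) \leq -1/m < 0$.
\end{proof}

\begin{remark}
The universality statements of~\cite{Note} follow too, also for real weights.
For a cardinal $\kappa$, the graph $U \cdot \kappa$ considered there has as vertices the triples in $\kappa \times \N^{\geq 1} \times \N$, with edges given by the rule~\eqref{eq:edge}, and $U$ is its restriction to one value of the first coordinate.
All its infinite paths are winning, by the summation above.
Now take a non-empty graph $G$ with fewer than $\kappa$ vertices, all of whose infinite paths are winning, and give every vertex to Adam.
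Then $Y$ contains every vertex and Claim~\ref{cl:edge} applies to every edge.
Once the ordinals $r_v$ are renumbered in increasing order, so that they lie below $\kappa$, the map $v \mapsto (r_v,m_v,t_v)$ is thus a morphism from $G$ to $U \cdot \kappa$.
Moreover, if $v$ minimises $r_v$, the first coordinate is constant on the part of $G$ reachable from $v$.
That part therefore maps to $U$, which is~\cite[Lemma~2]{Note}.
\end{remark}

\begin{thebibliography}{9}

\bibitem{COV24}
Antonio Casares, Pierre Ohlmann, and Pierre Vandenhove.
A positional $\Pi^0_3$-complete objective.
arXiv:2410.14688, 2024.

\bibitem{EM79}
Andrzej Ehrenfeucht and Jan Mycielski.
Positional strategies for mean payoff games.
\emph{International Journal of Game Theory}, 8(2):109--113, 1979.

\bibitem{EJ91}
E.~Allen Emerson and Charanjit~S. Jutla.
Tree automata, mu-calculus and determinacy.
In \emph{FOCS}, pages 368--377, 1991.

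\bibitem{GW06}
Erich Gr\"adel and Igor Walukiewicz.
Positional determinacy of games with infinitely many priorities.
\emph{Logical Methods in Computer Science}, 2(4), 2006.

\bibitem{Kla94}
Nils Klarlund.
Progress measures, immediate determinacy, and a subset construction for tree automata.
\emph{Annals of Pure and Applied Logic}, 69:243--268, 1994.

\bibitem{Ohl23}
Pierre Ohlmann.
Characterizing positionality in games of infinite duration over infinite graphs.
\emph{TheoretiCS}, 2, article~3, 2023.

\bibitem{Note}
Pierre Ohlmann.
Positionality of mean-payoff games on infinite graphs.
arXiv:2305.00347, 2023.

\bibitem{OS26}
Pierre Ohlmann and Micha{\l} Skrzypczak.
Positionality in $\Sigma^0_2$ and a completeness result.
\emph{Logical Methods in Computer Science}, 22(2):10:1--10:21, 2026.
Conference version in STACS 2024.

\bibitem{Sun26}
Yixuan Sun.
Countable unions of positional $\Pi^0_3$ objectives and a $\Sigma^0_4$-complete example.
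arXiv:2612.00953, 2026.

\end{thebibliography}

\end{document}
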